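\documentclass[a4paper]{article}
\usepackage{amsthm,amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\bR{\mathbb{R}}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{A note on extremal equal-correlation partitions for elliptical distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study quantile partitions of a linear benchmark on which the conditional correlation matrices of an elliptical vector coincide. For symmetric partitions into any number of sets, we prove that the common correlation is weakest exactly for the uniform law on the surface of an ellipsoid, in each dimension $n\ge3$. Among normal variance mixtures it is weakest exactly for the normal law. We also find all attainable ratios $\alpha/(1-2\alpha)/\alpha$. In particular, the 20/60/20 ratio is the endpoint of the range for normal variance mixtures, and it characterises the normal law among them. Partitions into three sets always exist, while partitions into four or more need not.
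\end{abstract}

\section{Introduction}
Let $X$ be an $n$-dimensional elliptical vector with finite second moments, and let $Y$ be a non-zero linear combination of its coordinates. Jaworski and Pitera \cite{JP17} showed that the correlation matrix of $X$ given $\{Y\in B\}$ depends on $B$ through one number, the $K'$-invariant. The larger it is, the weaker the conditional correlations with $Y$ are. Call a partition into quantile intervals \emph{balanced} if $K'$ is the same on all of them. The balanced ratio for three intervals is about $19.8/60.4/19.8$ for the normal law, and the numerical values in \cite[Table 2]{JP17} show smaller outer sets for Student laws.

We ask what limits ellipticity places on these ratios and on the common value of $K'$. Our main result gives, for every $m\ge 2$ and every symmetric balanced partition into $m$ intervals,
\[
K'\le
\begin{cases}
K'_m(\text{uniform law on the sphere in }\bR^n)&\text{for every elliptical $X$, $n\ge3$},\\
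K'_m(\text{normal law})&\text{for every normal variance mixture}.
\end{cases}
\]
Here $K'_m$ is the common value for the indicated law, and equality holds only for affine images of that law. For odd $m$, the same laws minimise the probability of the middle interval. We deduce that the attainable ratios $\alpha/(1-2\alpha)/\alpha$ are exactly those with $0<\alpha\le\alpha_n$, where $\alpha_3=1-1/\sqrt2$. For normal variance mixtures the range is $0<\alpha\le0.19808\ldots$

Next, it is remarked in \cite{JP17} that balanced partitions exist for many elliptical laws. We prove existence for $m\le3$ in general, and for all $m$ when all moments are finite. For Student laws we prove existence and uniqueness for all $m$. We also exhibit a law with no balanced partition for any $m\ge4$.

The three-set rule originates in \cite{JP16}, whose Section 5 treats correlation matrices for a class of elliptical laws. It underlies the tests in \cite{JeP,W}, and other dispersion measures for normal vectors are studied in \cite{BJP}. We know of no earlier inequality comparing the balanced partitions of different laws. For financial applications, our results fix the direction in which the normal rule fails: in every non-normal variance mixture, correlation with the benchmark is stronger in the $19.8\%$ tails than in the middle.

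Section~\ref{s:pre} fixes the notation. Section~\ref{s:K} proves a monotonicity property of the $K'$-invariant, and Section~\ref{s:ex} deals with existence and uniqueness. Section~\ref{s:mix} contains the main result, Theorem~\ref{t:main}. Section~\ref{s:cor} applies it to correlation matrices and division ratios.

\section{Preliminaries}\label{s:pre}
Let $n\ge2$ and $X=\mu+RAU$. Here $A$ is invertible, $U$ is uniform on the unit sphere of $\bR^n$, and $R>0$ is independent of $U$ with $\bE R^2<\infty$. Up to location and scale, every benchmark $Y$ is distributed as $V:=RU_1$. The variable $V$ has an even density $f$, positive inside its support, which is an interval. Its \emph{tail density} (cf.\ \cite{LV}) is the even continuous function
\[
h(x):=\int_x^\infty \xi f(\xi)\,d\xi,\qquad\text{for which}\qquad h'=-xf,\quad \int_\bR h=\bE V^2 .
\]
We have $\bE[R^2U_2^2;\,V\in B]=\int_Bh$; see \cite[Proposition 3.2]{JP17}. No bivariate density is needed here: for constant $R$ we have $h=f\cdot(R^2-x^2)/(n-1)$, and both sides are linear in the law of $R$.

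For an interval $(a,b)$ of positive probability, let $c:=\bE[V\mid a<V<b]$ and
\[
D(a,b):=\int_a^b(x-c)^2f(x)\,dx,\qquad L(a,b):=\frac{D(a,b)}{\int_a^bh}.
\]
Then $K'=1/L$ is the $K'$-invariant of the corresponding quantile interval \cite[Definition 3.1]{JP17}. If $B$ is the event that $Y$ falls in this quantile interval, then by \cite[(6.1)]{JP17}
\[
\frac{\Var_B[X]}{\Var_B[Y]}=K'\,\frac{\Var[X]}{\Var[Y]}+(1-K')\beta\beta^T,\qquad \beta=\frac{\operatorname{Cov}[X,Y]}{\Var[Y]} .
\]
Hence a linear combination whose correlation with $Y$ is $\rho\in(0,1)$ has conditional correlation
\begin{equation}\label{e:rho}
\rho_B=\frac{\rho}{\sqrt{\rho^2+(1-\rho^2)/L}},
\end{equation}
which is strictly increasing in $L$.

\begin{definition}
An \emph{$m$-partition} is a division of $\bR$ into $m$ intervals of positive probability under $V$. It is \emph{symmetric} if it is invariant under $x\mapsto-x$. It is \emph{balanced} if $L$ takes the same value on all its intervals, and this value is called its \emph{level}.
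\end{definition}

The value of $L$ is unchanged if $f$ is multiplied by a constant, or if $V$ and the interval are rescaled together. Integrating $D=\int(x-c)xf$ by parts gives
\begin{equation}\label{e:parts}
(1-L(a,b))\int_a^bh=h(a)(c-a)+h(b)(b-c),
\end{equation}
where infinite endpoints contribute zero. Thus $0<L<1$, unless the interval has probability one, in which case $L=1$. For $y\ge0$ put
\[
\bar F(y):=\int_y^\infty f,\qquad G(y):=\bE(V-y)_+,\qquad \Lambda(y):=\int_y^\infty h=\bE[V(V-y)_+].
\]
Two special cases of \eqref{e:parts} are
\begin{equation}\label{e:two}
1-L(-y,y)=\frac{yh(y)}{\int_0^yh},\qquad 1-L(y,\infty)=\frac{h(y)G(y)}{\bar F(y)\Lambda(y)}.
\end{equation}

\section{$K'$-invariant}\label{s:K}
Our extremal laws belong to the symmetric Pearson family. For $\kappa\in[-\frac12,1)$ let $\tau(x):=1+\kappa x^2$ and
\[
H(x):=\tau(x)_+^{-1/(2\kappa)}\quad(\kappa\ne0),\qquad H(x):=e^{-x^2/2}\quad(\kappa=0).
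\]
Put $\omega:=|\kappa|^{-1/2}$ for $\kappa<0$ and $\omega:=\infty$ otherwise. Let $V_\kappa$ have density $f$ proportional to $H/\tau$ on $(-\omega,\omega)$. Its tail density $h=\tau f$ is proportional to $H$, and we write $L_\kappa$ for its function $L$. Up to scale, $V_\kappa$ is $U_1$ for $\kappa=-1/(n-1)$, normal for $\kappa=0$, and Student with $\nu>2$ degrees of freedom for $\kappa=1/(\nu-1)$.

For $\kappa=0$ the next statement is the known monotonicity of the truncated normal variance; see \cite{Chen}. The proof uses the classical expression of a variance through the mean residual life \cite{HW}.

\begin{proposition}\label{p:mono}
On subintervals of $(-\omega,\omega)$, the function $L_\kappa$ is strictly increasing with respect to inclusion.
\end{proposition}
\begin{proof}
By symmetry it suffices to fix $b\le\omega$ and move the left endpoint $x$. Let $c=c(x)$ be the conditional mean on $(x,b)$, and put $e:=c-x$ and $Q:=h(x)/\int_x^bf$. Since $\partial_xD(x,b)=-e^2f$,
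\[
L_\kappa(a,b)=\frac{\int_a^b(e^2/\tau)\,h}{\int_a^bh}.
\]
It is therefore enough to show that $e^2/\tau$ is strictly decreasing. We have $\tau c'=Qe$ and $\tau Q'=Q(Q-x)$. With $\Psi:=Qe-1-\kappa xc$, this gives $(e^2/\tau)'=2e\Psi/\tau^2$ and
\[
\tau\Psi'=\big(2Q-(1-\kappa)x\big)\Psi+\tau(Q-c)+(1-\kappa)e .
\]
As $Q-c=h(b)/\int_x^bf\ge0$, we get $\Psi'>0$ at every zero of $\Psi$.

If $b<\omega$, then $\Psi\to-\tau(b)/2<0$ as $x\uparrow b$. At a largest zero we would have $\Psi'\le0$, so $\Psi<0$ throughout. For $b=\omega$, passing to the limit gives $\Psi\le0$. At a zero we would have $\Psi'=0$, so again $\Psi<0$.
\end{proof}

\section{Balanced partitions}\label{s:ex}
The median split is always balanced. For more intervals the situation is as follows.

\begin{theorem}\label{t:ex}\leavevmode
\begin{enumerate}[1)]
\item Every elliptical law as in Section~\ref{s:pre} has a symmetric balanced $3$-partition.
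\item If all moments of $R$ are finite, there is a symmetric balanced $m$-partition for every $m$.
\item For every $m$, the variable $V_\kappa$ has exactly one balanced $m$-partition, and it is symmetric.
\item If $n=3$ and $\bP[R>x]=x^{-3}$ for $x\ge1$, there is no balanced $m$-partition, symmetric or not, for any $m\ge4$.
\end{enumerate}
\end{theorem}
\begin{proof}
For $m\ge3$, we first show that a symmetric balanced $m$-partition exists if some $y>0$ with $h(y)>0$ has the following property:
\begin{itemize}
\item[$(*)$] every division of $(-y,y)$ into at most $m-2$ intervals contains one with $L>L(y,\infty)$.
\end{itemize}
The argument is familiar from fair division \cite{Su}. Let $p=\lfloor(m-1)/2\rfloor$ and consider the simplex $0=b_0\le b_1\le\dots\le b_p\le b_{p+1}=y$. Let $\ell_0$ be $L(-b_1,b_1)$ for odd $m$ and $L(0,b_1)$ for even $m$. Put $\ell_i=L(b_i,b_{i+1})$ for $0<i<p$ and $\ell_p=L(b_p,\infty)$, and give empty intervals the value $0$. These functions are continuous, since $L(a,b)\le(b-a)/h(y)$ inside $[-y,y]$.

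The closed sets $F_i=\{\ell_i=\max_j\ell_j\}$ cover the simplex. Each $F_i$ misses the facet $\{b_i=b_{i+1}\}$: for $i<p$ because $\ell_p>0$, and for $i=p$ by $(*)$. By the Knaster--Kuratowski--Mazurkiewicz lemma the $F_i$ have a common point, which gives the partition.

1) By \eqref{e:two}, property $(*)$ reads $y\bar F\Lambda/G<\int_0^yh$. It suffices to show that the left side has lower limit $0$ at the right end of the support. If $V\le u<\infty$, it is at most $u^2\bar F\to0$. Otherwise, suppose it is bounded away from $0$ for large $y$. Since $\Lambda\to0$, eventually $-yG'/G=y\bar F/G\ge2$, so $y^2G$ is nonincreasing. Then $\Lambda=yG+2\int_y^\infty G\le3yG$, and the left side is at most $3y^2\bar F\to0$, a contradiction.

2) Choose $\delta>0$ with $\bP[|V-c|<\delta]\le1/(2m)$ for all $c$. For any partition into at most $m$ intervals, the values of $D$ sum to at least $\delta^2/2$. So one interval has $L\ge r:=\delta^2/(2\bE V^2)$, and any $y$ with $L(y,\infty)<r$ satisfies $(*)$. If there were no such $y$, we would have $\bE(V-y)_+^2\ge r\,\bE[V(V-y)_+]$ for all $y>0$. Integrating against $y^{j-3}\,dy$ gives $2/j\ge r$ for every $j\ge3$, which is impossible.

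3) Existence is clear for $m=1,2$. Suppose a balanced $(m-2)$-partition has level $r$, and intersect its intervals with $(-y,y)$. As $y\uparrow\omega$ their values of $L_\kappa$ tend to $r$, while $L_\kappa(y,\infty)$ decreases to a limit below $r$ by Proposition~\ref{p:mono}. In any division of $(-y,y)$ into at most $m-2$ intervals, some interval contains one of these $m-2$ truncated intervals. Hence $(*)$ holds for $y$ close to $\omega$.

For uniqueness, let two balanced $m$-partitions have cut points $b_i$, $b_i'$ and levels $r\le r'$. Proposition~\ref{p:mono} gives $b_i\le b_i'$ by induction from the left. The last intervals then give $r\ge r'$. So the roles can be exchanged, and $b_i=b_i'$.

4) Up to a constant factor, $f(x)=\min(1,x^{-4})$. By \eqref{e:two}, $L(y,\infty)=\frac12$ for $y\ge1$. For $0\le y\le1$, with the same normalisation,
\[
\bar F=\tfrac43-y,\quad h=1-\tfrac{y^2}2,\quad G=1-\tfrac{4y}3+\tfrac{y^2}2,\quad\Lambda=\tfrac43-y+\tfrac{y^3}6 .
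\]
Thus $2hG-\bar F\Lambda=\frac19(1-y)^2(2+4y-3y^2)\ge0$, and $L(y,\infty)\le\frac12$ for all $y\ge0$.

Take a balanced partition with $m\ge4$. After a reflection, its two largest cut points satisfy $0\le a<b$. Since $D(a,\infty)>D(a,b)+D(b,\infty)$, we get $L(b,\infty)<L(a,\infty)\le\frac12$, so $b<1$. But then
\[
L(a,b)\le\frac{(b-a)^3/12}{(b-a)/2}\le\frac16<\frac3{16}=\frac{D(1,\infty)}{\Lambda(0)}\le L(b,\infty),
\]
a contradiction.
\end{proof}

We denote the level of the partition in part 3) by $r_m(\kappa)$.

\section{Scale mixtures}\label{s:mix}
We now come to the main result. It says that randomising the scale of $V_\kappa$ always raises the level and enlarges the middle interval. Throughout this section $V=SV_\kappa$, where $\kappa\in[-\frac12,1)$ and $S>0$ is independent of $V_\kappa$ with $\bE S^2<\infty$.

\begin{theorem}\label{t:main}
Let $m\ge2$ and let $S$ be non-constant.
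\begin{enumerate}[1)]
\item Every symmetric $m$-partition for $V$ contains an interval with $L>r_m(\kappa)$. In particular, if it is balanced, its level exceeds $r_m(\kappa)$.
\item If $m$ is odd, the middle interval of any symmetric balanced $m$-partition for $V$ has strictly larger probability than that of the balanced $m$-partition for $V_\kappa$.
\end{enumerate}
\end{theorem}

We compare each interval with an interval for $V_\kappa$, using a separate scale for each and proceeding from the tail to the centre. Lemmas~\ref{l:cross} and~\ref{l:ends} are crossing arguments of the classical type \cite{KN}. Lemma~\ref{l:step} is the main step.

Put $H_s(x):=H(x/s)$, so that $h$ is proportional to $\bE[SH_S]$. A \emph{model} is a function $g=\theta H_s$ with $\theta,s>0$. Then $f_g:=-g'/x$ is a multiple of the density of $sV_\kappa$. If $g(a)=h(a)$ for some $a\ge0$, and $\Delta:=h-g$, then for $a<y\le\infty$
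\begin{equation}\label{e:mass}
\int_a^y(f-f_g)=-\frac{\Delta(y)}y-\int_a^y\frac{\Delta(x)}{x^2}\,dx .
\end{equation}
The case $a=0$ is allowed here and below. Indeed, then $|\Delta(x)|\le\int_0^x\xi|f-f_g|\,d\xi$, so $\Delta(x)/x\to0$ at $0$ and $\Delta/x^2$ is integrable.

A scale $s$ is called \emph{admissible at} $x\ge0$ if $x<s\omega$ and $h/H_s$ is nonincreasing on $[0,x]$.

\begin{lemma}\label{l:cross}
Let $0\le y_1<y_2$ and $h(y_2)>0$. There is a model $g=\theta H_s$ equal to $h$ at $y_1$ and $y_2$. Any such model satisfies $h\le g$ on $[y_1,y_2]$ and $h\ge g$ on the rest of $[0,\infty)$. Moreover, $s$ is admissible at $y_1$, and $s\le\sigma$ for every $\sigma$ admissible at $y_2$.
\end{lemma}
\begin{proof}
The ratio $q(\lambda)=H_\lambda(y_2)/H_\lambda(y_1)$ is continuous for $\lambda>y_1/\omega$. It is strictly increasing where positive, because $-xH'/H=x^2/\tau$ is increasing. The number $h(y_2)/h(y_1)$ is a weighted average of values of $q$, so it equals some $q(s)$. This gives the model. If $\sigma$ is admissible at $y_2$, then $q(s)\le q(\sigma)$, so $s\le\sigma$.

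On $[0,s\omega)$ the variable $z=x^2/\tau(x/s)$ increases with $x$, and
\[
H_\lambda(x)/H_s(x)=\big(1+\kappa(\lambda^{-2}-s^{-2})z\big)_+^{-1/(2\kappa)} ,
\]
with $\exp(-(\lambda^{-2}-s^{-2})z/2)$ on the right if $\kappa=0$. This is convex in $z$, since the exponent $-1/(2\kappa)$ is negative or at least one. Hence $h/H_s$ is convex in $z$. Together with $g=0$ beyond $s\omega$, this gives the remaining claims.
\end{proof}

\begin{lemma}\label{l:ends}
Let $a\ge0$ and $b>0$, with $h(a),h(b)>0$.
\begin{enumerate}[1)]
\item There is $s$ admissible at $a$ such that $L_\kappa(a/s,\infty)\le L(a,\infty)$, with equality only if $h$ is proportional to $H_s$ on $[a,\infty)$.
\item If $s$ is admissible at $b$, then $L_\kappa(-b/s,b/s)\le L(-b,b)$, with equality only if $h$ is proportional to $H_s$ on $[0,b]$.
\item There is $t\in(0,\omega)$ with $L_\kappa(-t,t)=L(-b,b)$ and $\bP[|V_\kappa|<t]\le\bP[|V|<b]$.
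\end{enumerate}
\end{lemma}
\begin{proof}
1) The mean $c=\bE[V\mid V>a]$ is a weighted average of the means $\bE[\lambda V_\kappa\mid\lambda V_\kappa>a]$. By continuity it equals one of them, say for $\lambda=s$. Take $g=\theta H_s$ with $g(a)=h(a)$. Both $f$ and $f_g$ have mass $h(a)/c$ on $(a,\infty)$, so $\int_a^\infty\Delta/x^2=0$ by \eqref{e:mass}. Thus $\Delta$ vanishes identically or changes sign on $(a,\infty)$. As $h$ and $g$ are nonnegative and nonincreasing, it has a zero $y>a$ with $h(y)>0$. By Lemma~\ref{l:cross}, $s$ is admissible at $a$ and
\[
\int_a^\infty\Delta=\int_a^\infty(1-y^2/x^2)\Delta(x)\,dx\ge0,
\]
with equality only if $\Delta\equiv0$ there. Now apply \eqref{e:parts}.

2) We have $h/h(b)\ge H_s/H_s(b)$ on $[0,b]$, and \eqref{e:two} applies.

3) By \eqref{e:two}, $L_\kappa(-t,t)$ takes all values in $(0,1)$, which gives $t$. Take $s=b/t$ and $g=\theta H_s$ with $g(b)=h(b)$. Then $\int_0^b\Delta=0$ by \eqref{e:two}, so $\Delta$ has a zero $y\in(0,b)$. By Lemma~\ref{l:cross}, $\Delta\le0$ on $[y,b]$ and $\Delta\ge0$ on $[b,\infty)$. On $[0,y]$ the function $\Delta=H_s\cdot(h/H_s-\theta)$ is nonincreasing, so $f\ge f_g$ there. With \eqref{e:mass} we obtain
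\[
\int_0^bf\ge\int_0^bf_g,\qquad\int_b^\infty f\le\int_b^\infty f_g .
\]
Taking ratios proves the claim.
\end{proof}

\begin{lemma}\label{l:step}
Let $0\le a<b$ and $h(b)>0$. Let $\sigma$ be admissible at $b$, and put $t=b/\sigma$. There is $s$ admissible at $a$ such that either $a/s\ge t$ or
\begin{equation}\label{e:step}
L_\kappa(a/s,t)\le L(a,b).
\end{equation}
Equality in \eqref{e:step} implies that $s=\sigma$ and that $h$ is proportional to $H_\sigma$ on $[a,b]$.
\end{lemma}
\begin{proof}
Let $r=L(a,b)\in(0,1)$ and let $c$ be the conditional mean of $V$ on $(a,b)$. Put
\[
\varphi(x):=\frac{(x-c)^2}x,\qquad k(x):=\varphi'(x)-r=1-r-\frac{c^2}{x^2}.
\]
The function $k$ changes sign from negative to positive at $x_0:=c/\sqrt{1-r}>c$. For $g=h$ or a model $g$, define
\[
J_g(y):=\int_a^y(-\varphi g'-rg),\qquad I_g(y):=J_g(y)+\varphi(y)g(y).
\]
Then $J_h(b)=0$. For $g=\theta H_s$, the inequality $J_g(y)\le0$ implies $L_\kappa(a/s,y/s)\le r$, strictly if $J_g(y)<0$, because the mean minimises the mean square deviation. Also $I_g'=kg$, and therefore
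\begin{equation}\label{e:I}
I_h(y)-I_g(y)=\int_a^yk\,(h-g)\qquad\text{whenever }g(a)=h(a).
\end{equation}

Let $v:=h/H_\sigma$, which is absolutely continuous and nonincreasing on $[0,b]$. Let
\[
M(y):=\int_y^bkH_\sigma-\varphi(b)H_\sigma(b),\qquad a<y\le b .
\]
This function strictly increases before $x_0$ and strictly decreases after it, and $M(b)<0$. Writing $h(x)-v(y)H_\sigma(x)=H_\sigma(x)\int_y^xv'$ and using Fubini's theorem, we get for $a\le y<b$
\begin{equation}\label{e:M}
\int_y^bk\,\big(h-v(y)H_\sigma\big)-\varphi(b)\big(h(b)-v(y)H_\sigma(b)\big)=\int_y^bMv' .
\end{equation}

\emph{Case 1: $M\le0$ on $(a,b]$.} Take $s=\sigma$ and $g=v(a)H_\sigma$. By \eqref{e:I} and \eqref{e:M},
\[
-J_g(b)=\int_a^bMv'\ge0,
\]
which gives \eqref{e:step}. Since $M$ has at most one zero, equality forces $v$ to be constant on $[a,b]$.

\emph{Case 2: $M$ is positive somewhere.} Then $x_0<b$, and there is $x_1\in(x_0,b)$ with $M(x_1)=0$ and $M<0$ on $(x_1,b]$. For $y=x_1$ the terms with $v(x_1)$ in \eqref{e:M} cancel, and
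\[
-I_h(x_1)=\int_{x_1}^bkh-\varphi(b)h(b)=\int_{x_1}^bMv'\ge0 .
\]
Let $g=\theta H_s$ agree with $h$ at $a$ and $x_0$. By Lemma~\ref{l:cross}, $s$ is admissible at $a$, $s\le\sigma$, and $k(h-g)\ge0$ on $(a,\infty)$. Hence \eqref{e:I} gives
\begin{equation}\label{e:chain}
I_g(x_1)\le I_h(x_1)\le0 .
\end{equation}

We may assume $a/s<t$. Put $b':=st\le b$. If $x_1=b'$, then $J_g(b')<I_g(b')\le0$. If $x_1>b'$, then $J_g(x_1)\le0$, and Proposition~\ref{p:mono} gives $L_\kappa(a/s,t)<L_\kappa(a/s,x_1/s)\le r$. In both situations \eqref{e:step} holds strictly.

Now let $x_1<b'$, and for $y>x_1$ set
\[
N(y):=\frac1{\varphi(y)}\int_{x_1}^yk(x)H(tx/y)\,dx .
\]
The equation $M(x_1)=0$ says that $N(b)=H(t)$. Since $I_g'=kg$,
\[
J_g(b')=I_g(x_1)+\theta\varphi(b')\big(N(b')-N(b)\big).
\]
We claim that $N$ is strictly increasing. Given this, $J_g(b')\le0$ and \eqref{e:step} follows. Equality requires $b'=b$ and equalities in \eqref{e:chain}. These mean that $s=\sigma$, that $h=g$ on $[a,x_1]$, and that $v$ is constant on $[x_1,b]$, as required.

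To prove the claim, let $T(x)=\int_{x_1}^xk$ for $x\ge x_1$ and $T(x)=0$ otherwise. Integration by parts gives
\[
N(y)=H(t)\frac{T(y)}{\varphi(y)}+\int_0^1\frac{T(\xi y)}{\varphi(y)}\,\big(-tH'(t\xi)\big)\,d\xi .
\]
For $x\ge x_1$ we have $T/\varphi=1-w/\varphi$, where $w(x)=\varphi(x_1)+r(x-x_1)$. The function $w\varphi'-r\varphi$ equals $\varphi(x_1)k(x_1)>0$ at $x_1$ and has derivative $w\varphi''>0$. So $T/\varphi$ is strictly increasing on $[x_1,\infty)$. Finally, for $\xi\le1$ and $\xi y\ge x_1$,
\[
\frac{T(\xi y)}{\varphi(y)}=\frac{T(\xi y)}{\varphi(\xi y)}\cdot\frac1\xi\Big(\frac{\xi y-c}{y-c}\Big)^2
\]
is a product of nonnegative nondecreasing functions of $y$. As $H(t)>0$ and $H'\le0$ on $[0,t]$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
1) Put $r_*=r_m(\kappa)$, and suppose that $L\le r_*$ on all intervals of a symmetric $m$-partition. Let $b_0<\dots<b_p$ be its nonnegative cut points, and let $d_0<\dots<d_p$ be those of the balanced $m$-partition for $V_\kappa$. Take $s_p$ from Lemma~\ref{l:ends}.1 with $a=b_p$. Given $s_{i+1}$, take $s_i$ from Lemma~\ref{l:step} applied to $(b_i,b_{i+1})$ with $\sigma=s_{i+1}$. Put $t_i=b_i/s_i$.

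Since $L_\kappa(t_p,\infty)\le r_*$, Proposition~\ref{p:mono} gives $t_p\ge d_p$. Whenever $t_{i+1}\ge d_{i+1}$ and $t_i\le d_i$, we have
\begin{equation}\label{e:squeeze}
r_*=L_\kappa(d_i,d_{i+1})\le L_\kappa(t_i,t_{i+1})\le L(b_i,b_{i+1})\le r_* ,
\end{equation}
and so $t_i=d_i$ and $t_{i+1}=d_{i+1}$. By downward induction, $t_i\ge d_i$ for all $i$.

On the other hand, $t_0\le d_0$. For even $m$ both numbers vanish, and for odd $m$ this follows from Lemma~\ref{l:ends}.2. Applying \eqref{e:squeeze} for $i=0,\dots,p-1$ in turn, we find that $t_i=d_i$ for all $i$ and that equality holds in each lemma used. Thus all $s_i$ have one value $s$, and $h$ is proportional to $H_s$ on each interval. By continuity the constants agree, so $V$ is distributed as $sV_\kappa$. Comparing the first two absolute moments gives $\bE S=s$ and $\bE S^2=s^2$. Hence $S$ is constant, a contradiction.

2) By part 1), $L(-b_0,b_0)>r_*=L_\kappa(-d_0,d_0)$. So the number $t$ given by Lemma~\ref{l:ends}.3 for $b=b_0$ exceeds $d_0$, and $\bP[|V|<b_0]>\bP[|V_\kappa|<d_0]$.
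\end{proof}

\section{Conditional correlation matrices}\label{s:cor}
Theorem~\ref{t:main} applies with $\kappa_n:=-1/(n-1)$ to every elliptical vector in dimension $n\ge3$. It applies with $\kappa=0$ to every normal variance mixture $X=\mu+SAZ$, where $Z$ is a standard normal vector. By \cite{Sch}, these are the elliptical laws whose generator is valid in all dimensions. Through \eqref{e:rho}, each bound on $L$ below is a bound on conditional correlations.

\begin{corollary}
Let $m\ge2$, and let $r$ be the level of a symmetric balanced $m$-partition for $X$.
\begin{enumerate}[1)]
\item If $n\ge3$, then $r\ge r_m(\kappa_n)$, with equality if and only if $R$ is constant.
\item If $X$ is a normal variance mixture, then $r\ge r_m(0)$, with equality if and only if $X$ is normal.
\item For Student laws, $r$ strictly decreases in $\nu>2$. For odd $m$, so does the probability of the middle interval.
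\end{enumerate}
\end{corollary}
\begin{proof}
Parts 1) and 2) are cases of Theorem~\ref{t:main}. For $\nu'<\nu$, a $\chi^2_{\nu'}$ variable is distributed as the product of a $\chi^2_\nu$ variable and an independent beta variable. So the Student law with $\nu'$ degrees of freedom is a non-trivial scale mixture of the one with $\nu$, and part 3) follows too.
\end{proof}

For three intervals we can describe the attainable ratios completely. Let $\pm d$ be the cut points of the balanced $3$-partition for $V_\kappa$, and put $\alpha(\kappa):=\bP[V_\kappa>d]$.

\begin{theorem}\label{t:range}
The ratio $\alpha/(1-2\alpha)/\alpha$ is balanced for some $V=SV_\kappa$ if and only if $0<\alpha\le\alpha(\kappa)$. Moreover, if $S$ is non-constant, $b>0$ and $\bP[V>b]\ge\alpha(\kappa)$, then
\begin{equation}\label{e:sep}
L(-b,b)\le r_3(\kappa)<L(b,\infty).
\end{equation}
\end{theorem}
\begin{proof}
Under the assumptions of \eqref{e:sep}, the number $t$ in Lemma~\ref{l:ends}.3 is at most $d$, which gives the first inequality. The second then follows from Theorem~\ref{t:main}.1. Together with Theorem~\ref{t:ex}.3, this excludes $\alpha>\alpha(\kappa)$.

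Now fix $0<\alpha<\alpha(\kappa)$, and choose $0<y_-<d<y_+$ with $\bP[V_\kappa>y_+]>\alpha$. For $y\in[y_-,y_+]$ and small $\varepsilon>0$, let $S$ take the values $1$ and $\varepsilon$, with probabilities chosen so that $\bP[V>y]=\alpha$. The resulting difference $L(-y,y)-L(y,\infty)$ is continuous in $y$. As $\varepsilon\to0$, the probability $\bP[S=1]$ has a positive limit. So by \eqref{e:two} the difference tends to $L_\kappa(-y,y)-L_\kappa(y,\infty)$, which is negative at $y_-$ and positive at $y_+$. For small $\varepsilon$ it therefore vanishes at some $y$.
\end{proof}

For $\kappa=0$, inequality \eqref{e:sep} shows that the normal law is the only normal variance mixture for which the exact 20/60/20 ratio of \cite{JP16} is balanced. It also gives $\Var[V\mid V>b]>\Var[V\mid|V|<b]$. Indeed, $\Var_B[V]=L\cdot\bE[S^2\mid B]$, and $\bP[|V|>b\mid S]$ increases with $S$. Thus the difference between tail and central variances, on which the test of \cite{JeP} rests, is positive for every non-normal variance mixture.

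By \eqref{e:two} and $G=h-y\bar F$, the cut point of a symmetric balanced $3$-partition solves
\[
y\bar F(y)\int_0^\infty h=h(y)\int_0^yh .
\]
For the unit sphere in $\bR^3$ this reads $(1+y)(3-y^2)=4$. Hence $y=\sqrt2-1$, $\alpha_3=1-1/\sqrt2$ and $K'=4+3\sqrt2$. Table~\ref{tab} lists further values of $\alpha_n:=\alpha(\kappa_n)$.

\begin{table}[ht]
\caption{Approximate largest values of $\alpha$ and $K'$ for symmetric balanced $3$-partitions in dimension $n$. The column $n=\infty$ refers to normal variance mixtures.}\label{tab}
\centering
\begin{tabular}{|c|ccccc|}
\hline
$n$&3&4&5&11&$\infty$\\
\hline
$\alpha_n$&0.293&0.268&0.254&0.223&0.198\\
$K'$&8.24&6.99&6.38&5.29&4.59\\
\hline
\end{tabular}
\end{table}

The bounds above concern symmetric partitions, as do the tables of \cite{JP17}, and the spherical bound requires $n\ge3$. We have not proved them for asymmetric partitions or for general planar laws.

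\begin{thebibliography}{99}
\bibitem{BJP} A. Bieniek, D. Jelito, M. Pitera, Rigidity of conditional dispersion for Gaussian vectors and uniqueness of the 20/60/20 rule, arXiv:2612.27119.
\bibitem{Chen} J. Chen, A partial order on uncertainty and information, arXiv:1108.1505.
\bibitem{HW} W. J. Hall, J. A. Wellner, Mean residual life, in \emph{Statistics and Related Topics}, North-Holland, 1981.
\bibitem{JP16} P. Jaworski, M. Pitera, The 20-60-20 rule, \emph{Discrete Contin. Dyn. Syst. Ser. B} 21 (2016); arXiv:1501.02513.
\bibitem{JP17} P. Jaworski, M. Pitera, A note on conditional covariance matrices for elliptical distributions, arXiv:1703.00918.
\bibitem{JeP} D. Jelito, M. Pitera, New fat-tail normality test based on conditional second moments with applications to finance, \emph{Statist. Papers} 62 (2021); arXiv:1811.05464.
\bibitem{KN} S. Karlin, A. Novikoff, Generalized convex inequalities, \emph{Pacific J. Math.} 13 (1963).
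\bibitem{LV} Z. Landsman, E. Valdez, Tail conditional expectations for elliptical distributions, \emph{N. Am. Actuar. J.} 7 (2003).
\bibitem{Sch} I. J. Schoenberg, Metric spaces and completely monotone functions, \emph{Ann. of Math.} 39 (1938).
\bibitem{Su} F. E. Su, Rental harmony: Sperner's lemma in fair division, \emph{Amer. Math. Monthly} 106 (1999).
\bibitem{W} J. Wo\'zny, P. Jaworski, D. Jelito, M. Pitera, A. Wy{\l}oma\'nska, Gaussian dependence structure pairwise goodness-of-fit testing based on conditional covariance and the 20/60/20 rule, arXiv:2404.12696.
\end{thebibliography}
\end{document}
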